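# On the limits of majority voting over the starting points of a Guaranteed Error Machine

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ball-based Guaranteed Error Machine (GEM) grows a classifier from a starting point. Carè et al. [2020] gave error bounds for weighted majority votes and applied them to the GEM classifiers started from each of the $N$ training points. We ask how much these bounds can gain by exploiting the construction of GEM. Consider first a noiseless problem on a cube in dimension $d\ge2$, with a density bounded above and below and a $(d-1)$-dimensional class boundary containing a smooth, nowhere spherical piece. There the gain is at most a problem-dependent constant factor: with high probability, every weighted vote has error of order $N^{-1/d}$, like each of its members, even if the weights are chosen with knowledge of the distribution. In the worst case, the known factor between the error of the vote and the average error of its members cannot be reduced at all. We construct linearly separable problems in the plane on which the vote errs almost twice as often as its average member.

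*Keywords:* Classification, Majority voting, Guaranteed Error Machine, Lower bounds, Stochastic geometry.

## 1. INTRODUCTION

In supervised binary classification, labelled examples are used to build a rule $\widehat y:\mathbb R^d\to\{0,1\}$. The rule is judged by the probability $\mathrm{PE}(\widehat y)$ that it mislabels a new example.

The Guaranteed Error Machine (GEM) of Campi [2010], and the ball-based scheme derived from it in Carè et al. [2018], certify this probability without a test set. Their output depends on an arbitrary starting point. Carè et al. [2020] therefore start the algorithm from every training point and let the resulting classifiers vote, with weights that may depend on the data. They bound the error of the vote by the average individual guarantee times a factor between 1 and 2, which depends on the agreement among the voters.

Their simulations show a gap between this bound and the actual error. They propose two remedies: to use the level of agreement at the point being classified, and to exploit the way GEM is constructed. The present paper establishes limits on both.

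### 1.1 Contribution and structure of the paper

Section 2 gives the definitions and two lemmas on a single run of GEM.

Section 3 contains the main result. It concerns *regular* problems (Condition 1), which are noiseless, have a density bounded above and below, and have a boundary with a smooth, nowhere spherical piece. The problem simulated by Carè et al. [2020] is regular. We show that, with high probability, there is a set of probability of order $N^{-1/d}$ most of which is misclassified by every classifier in the pool. Hence no weights improve on the rate of a single classifier, even if one counts only the errors backed by, say, 99% of the votes.

Section 4 shows that, on linearly separable planar problems whose density is not bounded below, the pool can approximate any prescribed pattern of joint errors. In particular, the factor 2 is sharp for GEM itself. Section 5 concludes.

Throughout, GEM means the ball-based scheme in its basic form, in which each ball stops at the first point of the other class.

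### 1.2 Existing literature and related research

Voting among GEM classifiers was found effective experimentally by Manganini et al. [2015]; see Bagnall and Younsi [2014] for other ensembles of ball classifiers. The closest theoretical works are Carè et al. [2020] and Cobbenhagen et al. [2021], who bound the error conditional on the size of the majority. Like the PAC-Bayes results of Germain et al. [2015], theirs are upper bounds for general voters.

The factor 2 is known to be attained when the voters can be chosen freely; see, e.g., Theisen et al. [2023]. Such examples leave open whether it is attained by a prescribed algorithm run from all the points of one random sample. Voting among classifiers trained on *different* subsamples can improve worst-case rates (Hanneke [2016], Rawal and Zhivotovskiy [2026]). Our lower bound concerns voters that share their data, and it holds on each regular problem separately. We know of no earlier result of this kind for GEM.

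We borrow the idea of a hard core from Impagliazzo [1995]. The separation argument in Lemma 1 is standard for greedy nearest-neighbour constructions (cf. Rosenkrantz et al. [1977]). Lemma 2 is a Poisson form of the statistically equivalent blocks of Tukey [1947].

## 2. PRELIMINARY DEFINITIONS AND RESULTS

A *problem* consists of a probability $\mathbb P$ on $\mathbb R^d$ with density $f$ and a labelling function $y$ with values in $\{0,1\}$. The training set $\mathbb T$ consists of independent points $x_1,\dots,x_N\sim\mathbb P$ and their labels.

*Definition 1.* (Run of GEM). Let $z_1$ be a starting point. At stage $j=1,2,\dots$, the *candidates* are the data points outside $B_1\cup\dots\cup B_{j-1}$ whose label differs from $y(z_j)$.

- If there are candidates, let $z_{j+1}$ be the one nearest to $z_j$, and let $B_j$ be the open ball with centre $z_j$ and radius $r_j=|z_{j+1}-z_j|$. Ties are broken lexicographically.
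- Otherwise, set $r_j=\infty$ and $B_j=\mathbb R^d$, and stop.

A point is given the label $y(z_j)$ of the first ball $B_j$ containing it. The centres $z_2,z_3,\dots$ are the *support points*. ⋆

For $c\in C=\{1,\dots,N\}$, let $\widehat y_c$ be the classifier started at $x_c$, and let $\widehat k_c$ be its number of support points.

*Definition 2.* (Majority classifier). Let $\mathbb P_C$ be a probability on $C$, with expectation $\mathbb E_C$. It may depend on $\mathbb T$ and on the problem, but not on the point $x$ to be classified. The label $\widehat y_*(x)$ is the one with the larger weight among the votes $\widehat y_c(x)$, ties giving 0. Its weight is $A_x\ge1/2$, and $A=\inf_xA_x$. ⋆

Theorem 2 of Carè et al. [2020] states that
$$\mathbb P\{\widehat y_*(x)\ne y(x),\ A_x\ge a\}\le\frac1a\,\mathbb E_C[\mathrm{PE}(\widehat y_c)].\tag{1}$$
For $a=1/2$, the left-hand side is $\mathrm{PE}(\widehat y_*)$.

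For a given starting point, deleting non-support points does not change a run, while adding a misclassified point does. Hence, by Campi and Garatti [2023, Theorem 4 and Proposition 8], $\mathrm{PE}(\widehat y_c)\le\widehat\epsilon_c$ with probability at least $1-\beta$, where, writing $k=\widehat k_c$,
$$\widehat\epsilon_c=\frac{k+2\sqrt{k+1}\left(\sqrt{\ln(k+1)}+4+\sqrt{\ln(1/\beta)}\right)+\ln(1/\beta)}{N-1}.\tag{2}$$
Proposition 1 of Carè et al. [2020] then gives, with probability at least $1-N\beta$, the certificate
$$\mathrm{PE}(\widehat y_*)\le\frac1A\,\mathbb E_C[\widehat\epsilon_c].\tag{3}$$

*Condition 1.* (Regular problem). We have $d\ge2$, and:

(i) $\mathbb P$ is supported on $X=[0,1]^d$, where $f$ is bounded above and bounded away from zero.

(ii) The set $\Gamma$ of discontinuity points of $y$ in $X$ can be covered by $O(r^{1-d})$ balls of radius $r$, for $0<r\le1$.

(iii) In suitable Cartesian coordinates $(u,v)\in\mathbb R^{d-1}\times\mathbb R$, there are a closed cube $U\subset\mathbb R^{d-1}$ and a $C^2$ function $\varphi$ whose graph over $U$ is interior to $X$, such that $y=\mathbb 1\{v\ge\varphi(u)\}$ near this graph. For every sphere, the set of $u\in U$ such that $(u,\varphi(u))$ lies on that sphere has Lebesgue measure zero. ⋆

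Condition 1 is assumed until the end of Section 3. Put $h=N^{-1/d}$, so that $Nh=h^{1-d}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the problem.

The lemmas concern one run from a fixed point $z_1\in X$, the other data being a Poisson process of intensity $Nf$. An event is *likely* if it fails with probability at most $e^{-\mu Nh}$ for all $N\ge N_0$, where $\mu>0$ and $N_0$ do not depend on $z_1$.

Let $R_i=2^ih$. Group the finite balls by radius, setting $J_0=\{j:r_j\le h\}$ and $J_i=\{j:R_{i-1}<r_j\le R_i\}$ for $i\ge1$.

**Lemma 1.** It is likely that $|J_i|\lesssim R_i^{1-d}$ for all $i\ge0$. On this event the run has $\lesssim Nh$ balls, and for $h\le R\le1$ it has $\lesssim R^{1-d}$ balls of radius greater than $R$.

*Proof.* The segment from $z_j$ to $z_{j+1}$ meets $\Gamma$. Thus the centres indexed by $J_i$ lie within $R_i$ of $\Gamma$, a region covered by $\lesssim R_i^{1-d}$ balls of radius $2R_i$. (Only $R_i\le2\sqrt d$ needs to be considered.) All centres after $z_j$ lie outside $B_j$. For $i\ge1$ the centres indexed by $J_i$ are therefore $R_i/2$ apart, and each covering ball contains at most $9^d$ of them.

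For $i=0$, the number of data points within $h$ of $\Gamma$ is Poisson with mean $\lesssim Nh$, and Chernoff's bound applies. The remaining claims follow by summing over $i$. □

Let $W(R)$ be $N$ times the probability of the set of misclassified points that lie farther than $R$ from the centre of the ball classifying them.

**Lemma 2.** For $R\ge0$ and an integer $m\ge1$, the probability that at most $m$ balls have radius greater than $R$ and yet $W(R)>2m$ is at most $(2/e)^m$.

*Proof.* Let each ball grow continuously. When a ball passes radius $R$, the candidates in the region not yet swept form a Poisson process, conditionally on the past. The ball's contribution to $W(R)$ is the intensity swept before the first of them is met, so it is conditionally dominated by a unit exponential variable. The sum $Z$ of the first $m$ contributions thus satisfies $\mathbb E e^{Z/2}\le2^m$. Apply Markov's inequality. □

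## 3. A POOL OF GEM CLASSIFIERS ON A REGULAR PROBLEM

Different runs may follow unrelated paths along the boundary. We shall find small configurations of data, called traps, that cause the same error whether the arriving ball has label 0 or 1, and for almost every direction of arrival. Since traps are rare, the main task is to show that a run cannot concentrate its exceptional arrivals on them.

Put $\gamma(u)=(u,\varphi(u))$ and $g_z(u)=\frac12|\gamma(u)-z|^2$. If $v_z$ is the last coordinate of $z$, then
$$\nabla^2g_z=I+\nabla\varphi\nabla\varphi^\top+(\varphi-v_z)\nabla^2\varphi.$$
This matrix is bounded uniformly over $z\in X$. By shrinking $U$, we can also choose $r_*\in(0,1)$ such that
$$\nabla^2g_z\succeq I/2\ \text{ on }U\quad\text{whenever }z\text{ is within }r_*\text{ of }\gamma(U).\tag{4}$$
Let $\Lambda\ge1$ be a Lipschitz constant of $\gamma$ on $U$.

Fix a sufficiently small $\rho>0$ and set
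$$s=\rho h,\qquad t=\frac{s}{20\Lambda},\qquad\sigma=\rho s.$$
The constants hidden in $\lesssim$ will not depend on $\rho$, whereas $\mu$ and $N_0$ may.

Place in $U$ a grid of $n\asymp s^{1-d}$ cubes of side $3s$, with centres $u_1,\dots,u_n$, and let $q_b=\gamma(u_b)$. For each $b$ define the following sets.

- The *cell* $Q_b$ is the closed ball of radius $s$ about $q_b$.
- The *target* $H_b$ is the set of points with label 0 within $\sigma$ of $q_b$.
- The $2d-2$ *spots* are the sets of points with label 1 within $\sigma$ of $\gamma(u_b+te)$, where $e$ ranges over the signed coordinate vectors of $\mathbb R^{d-1}$.

The cells are disjoint. The target and spots of a cell are disjoint and lie within $s/10$ of $q_b$. Since $\varphi$ is Lipschitz, for large $N$ each target and spot has probability $\asymp\sigma^d$, and each label occupies probability $\asymp s^d$ in each cell.

*Definition 3.* (Trap). A cell is a *trap* if it contains one data point in each of its spots and no other data point. In the lemmas, the starting point is not counted. ⋆

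Given a run, let $j(b)$ be the index of the first ball that meets $Q_b$, and let $D_b=|z_{j(b)}-q_b|$. Thus $r_{j(b)}>D_b-s$. The cell is *grazed* if $r_{j(b)}\le D_b+s$, that is, if this ball does not contain it. The cell is *frontal* if
$$|\nabla g_{z_{j(b)}}(u_b)|<\sqrt\rho\,(D_b+h).\tag{5}$$
Informally, a frontal cell is approached from very nearby or almost along the normal to the boundary.

**Lemma 3.** If $Q_b$ is not frontal, it has a spot whose points are all closer to $z_{j(b)}$ than any point of $H_b$.

*Proof.* Write $z=z_{j(b)}$. Since (5) fails, $D_b>0$ and some $e$ satisfies $e\cdot\nabla g_z(u_b)\le-\sqrt{\rho/d}\,(D_b+h)$. The Taylor remainder of $g_z$ at $u_b+te$ is $\lesssim t^2\le t\rho h$. For small $\rho$, the distance $D'=|\gamma(u_b+te)-z|$ therefore satisfies
$$D_b^2-D'^2\ge t\sqrt{\rho/d}\,(D_b+h).$$
Dividing by $D_b+D'\le2D_b$ gives $D_b-D'\ge\frac t2\sqrt{\rho/d}$. This exceeds $2\sigma=40\Lambda\rho t$ when $\rho$ is small. □

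**Lemma 4.** There is a deterministic $\alpha\asymp\sqrt\rho\ln(1/\rho)$ for which it is likely that at most $\alpha n$ cells are grazed or frontal.

*Proof.* We work on the event of Lemma 1 and count three kinds of cell.

*Grazed cells.* Let $j\in J_i$ with $R_i\le r_*/2$, and suppose that $B_j$ grazes some cell. Then (4) applies to $z_j$. Every cell grazed by $B_j$ has $|D_b-r_j|\le s$, so $g_{z_j}(u_b)$ lies in a fixed interval of length at most $2sR_i$.

A function of one variable with second derivative at least $1/2$ takes values in an interval of length $\ell$ on at most two intervals, each of length at most $2\sqrt\ell$. Hence each grid line in the first coordinate direction carries $\lesssim\sqrt{R_i/s}$ such cells. Since $D_b\le2R_i$, only $\lesssim(R_i/s)^{d-2}$ lines are involved. The total over all these balls is
$$\lesssim\sum_{i\ge0}R_i^{1-d}(R_i/s)^{d-2}\sqrt{R_i/s}=s^{1-d}\sum_{i\ge0}\sqrt{\rho\,2^{-i}}\lesssim\sqrt\rho\,n.$$

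There are $\lesssim1$ other finite balls. To deal with them, note that
$$\sup_{z\in X,\ 0\le r\le\sqrt d}\mathrm{Leb}\{u\in U:\ \big||\gamma(u)-z|-r\big|\le\delta\}\to0\quad\text{as }\delta\to0.$$
Otherwise, a convergent sequence of pairs $(z,r)$ and the reverse Fatou lemma would give a sphere contradicting Condition 1(iii). The grid cube of a grazed cell lies in a set of this form with $\delta\lesssim s$. These balls thus graze $o(n)$ cells as $N\to\infty$.

*Frontal cells with $D_b\le h/\rho^2$.* Let $h\le R\le h/\rho^2$, and consider the frontal cells with a given value of $j(b)$ and with $D_b\le2R$. For large $N$, (4) applies and gives $|\nabla g(u)-\nabla g(u')|\ge|u-u'|/2$, where $g=g_{z_{j(b)}}$. By (5), the points $u_b$ of these cells form a set of diameter at most $12\sqrt\rho R$. As $\sqrt\rho R\ge s$, there are $\lesssim(\sqrt\rho R/s)^{d-1}$ of them.

Use this with $R=R_i$ for each group $J_i$ with $R_i\le h/\rho^2$, and with $R=h/\rho^2$ for the group of all remaining balls. Each group has $\lesssim R^{1-d}$ balls, and there are $\lesssim\ln(1/\rho)$ groups. The total is $\lesssim\rho^{(d-1)/2}\ln(1/\rho)\,n$.

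*Cells that are not grazed and have $D_b>h/\rho^2$.* Put $R=h/(2\rho^2)$. Such a cell is classified entirely by $B_{j(b)}$, so it contributes $\gtrsim Ns^d=\rho^d$ to $W(R)$. By Lemmas 1 and 2, it is likely that $W(R)\lesssim R^{1-d}\asymp\rho^{2d-2}Nh$. The number of these cells is then
$$\lesssim\rho^{d-2}Nh\asymp\rho^{2d-3}n\le\rho n.$$

Adding the three counts proves the lemma. □

A run *escapes* a trap $Q_b$ if it classifies some point of $H_b$ correctly. Let $\nu=(N\sigma^d)^{2d-2}$, which depends only on $\rho$ and $d$.

**Lemma 5.** It is likely that there are $\gtrsim\nu n$ traps and that the run escapes $\lesssim\alpha\nu n$ of them.

*Proof.* Let $\lambda_b\asymp\nu$ be the product of the expected numbers of data points in the spots of $Q_b$. The cell is empty with probability $e^{-N\mathbb P(Q_b)}\gtrsim1$, and is a trap with $\lambda_b$ times this probability. The first claim follows from the independence of the cells and Chernoff's bound.

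For the second claim, call a cell *hidden* if it is empty or a trap. Condition on which cells are hidden and on all the data outside them. The contents of the hidden cells remain independent, and each is a trap with probability at most $\lambda_b$.

We now carry out the run, exposing hidden cells only when needed. At stage $j$, let $\bar r$ be the distance from $z_j$ to the nearest known candidate, or $\infty$ if none is known. As long as some unexposed hidden cell satisfies $|q_b-z_j|-s<\bar r$, expose the one with the smallest $|q_b-z_j|$ and update $\bar r$.

The value $\bar r$ never increases during the stage, and it ends at $r_j$. When $Q_b$ is exposed, its data and those of the cells exposed later in the stage are farther than $|q_b-z_j|-s$ from $z_j$. Hence $B_j$ does meet $Q_b$. The cells exposed at stage $j$ are therefore exactly the hidden cells with $j(b)=j$.

Just before exposing $Q_b$, *flag* it if it is frontal or if the current value of $\bar r$ is at most $D_b+s$. Every flagged cell is frontal or grazed in the completed run. Moreover, a flag is decided before the content of the cell is seen. The number of traps among the first $\lfloor\alpha n\rfloor$ flagged cells is thus dominated by a binomial variable with $\lfloor\alpha n\rfloor$ trials and success probability $\lesssim\nu$. By Chernoff's bound and Lemma 4, it is likely that there are $\lesssim\alpha\nu n$ flagged traps.

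Now let $Q_b$ be an unflagged trap, exposed at stage $j$.

Suppose that $y(z_j)=1$. Traps contain only points with label 1, so $\bar r$ does not change during this stage. Hence $B_j\supset Q_b$, and all of $H_b$ receives the wrong label.

Suppose that $y(z_j)=0$. The data in $Q_b$ are all candidates, so $B_j$ is disjoint from $H_b$ by Lemma 3. Before the exposure $\bar r>D_b+s$, and after it $\bar r<D_b+s$. Every cell exposed later in this stage is therefore flagged, and there are two possibilities.

- The centre $z_{j+1}$ lies in $Q_b$. It then has label 1 and is within $s/10$ of $q_b$. As $Q_b$ contains no candidate with label 0, we have $r_{j+1}\ge0.9s$. So $B_{j+1}\supset H_b$, and all of $H_b$ receives the wrong label.
- The centre $z_{j+1}$ lies in a flagged trap exposed later in stage $j$.

A stage with $y(z_j)=0$ has at most one unflagged trap, because all cells exposed after one are flagged. Thus distinct unflagged traps that are escaped can be charged to distinct flagged traps. The number of escaped traps is at most twice the number of flagged traps. □

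We now return to a training set of fixed size $N$.

**Theorem 1.** (Hard core). Under Condition 1, for every $\eta\in(0,1)$ there are $\mu,L>0$, depending only on $\eta$ and the problem, such that for all large $N$ the following hold with probability at least $1-\exp(-\mu N^{1-1/d})$.

(a) For every $c\in C$, $\ \widehat k_c\le LN^{1-1/d}$ and $\mathrm{PE}(\widehat y_c)\le LN^{-1/d}$.

(b) There is a set $H$, depending on $\mathbb T$, with $\mathbb P(H)\ge\mu N^{-1/d}$ and
$$\mathbb P\{\widehat y_c(x)\ne y(x)\mid x\in H\}\ge1-\eta\qquad\text{for every }c\in C.$$

*Proof.* In the Poisson model, the two bounds in (a) are likely for a single run, by Lemma 1 and by Lemma 2 with $R=0$.

Given $x_c$, the other training points are distributed as the Poisson process conditioned to have $N-1$ points. The conditioning event has probability $e^{-N}N^N/N!\ge1/(e\sqrt N)$. Hence (a) and the conclusions of Lemma 5 hold for all $N$ runs, except with probability at most $eN^{3/2}e^{-\mu'Nh}$ for some $\mu'>0$. Since $Nh\ge\sqrt N$, the prefactor can be absorbed by reducing $\mu'$.

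Let $H$ be the union of the targets of the cells that are traps for the whole of $\mathbb T$. Removing $x_c$ changes the status of at most one cell. For large $N$ and every $c$, we obtain
$$\mathbb P(H)\gtrsim\nu n\sigma^d,\qquad\mathbb P\{x\in H:\widehat y_c(x)=y(x)\}\lesssim\alpha\nu n\sigma^d.$$
The second probability divided by the first is $\lesssim\sqrt\rho\ln(1/\rho)$. Fix $\rho$ so that this ratio is at most $\eta$. Then $\nu n\sigma^d$ is at least a positive constant times $h$, which proves (b). □

**Theorem 2.** Under Condition 1, for every $a\in(1/2,1)$ there are $\mu,L>0$, depending only on $a$ and the problem, such that the following holds for all large $N$ with probability at least $1-\exp(-\mu N^{1-1/d})$. Simultaneously for all weights $\mathbb P_C$,
$$\mu N^{-1/d}\le\mathbb P\{\widehat y_*(x)\ne y(x),\ A_x\ge a\}\le\mathrm{PE}(\widehat y_*)\le2\,\mathbb E_C[\mathrm{PE}(\widehat y_c)]\le LN^{-1/d}.$$
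If $\ln(1/\beta)\le N^{1-1/d}$, the right-hand side of (3) is also at most $LN^{-1/d}$.

*Proof.* Apply Theorem 1 with $\eta=(1-a)/2$. For any $\mathbb P_C$, the weight of the correct votes has average at most $\eta$ over $H$. By Markov's inequality, it is at most $1-a$ on at least half of $H$. At those points the majority is wrong and $A_x\ge a$. The upper bounds follow from Theorem 1(a), (1), (2) and $A\ge1/2$. □

Thus, on every regular problem, (1) for each fixed $a<1$ and (3) with $\beta=N^{-2}$ are within constant factors of the quantities they bound.

*Example 1.* The simulations of Carè et al. [2020] use the uniform distribution on the unit square and the boundary $v=(u-\frac12)\cos(25u)+\frac12$. This analytic curve meets each circle in finitely many points, so the problem is regular. With high probability, the vote of the best $M$ classifiers has error of order $N^{-1/2}$ for every $M$ between 1 and $N$. The improvement observed in those simulations therefore remains a bounded factor as $N$ grows.

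*Example 2.* A uniformly distributed cube cut through its interior by a hyperplane is regular. Every vote has error of order $N^{-1/d}$, whereas any linear classifier consistent with the data has error $O(d\ln N/N)$ with high probability (Blumer et al. [1989]).

*Remark 1.* The exclusion of spheres cannot be dropped. Let $f$ be uniform, and let class 1 be a ball inside $X$. For fixed $\delta>0$, with probability bounded away from zero some training point lies within $\delta h$ of its centre. The first ball of that run covers class 1 except for a shell of width $2\delta h$, which holds $\lesssim\delta Nh$ data points with high probability. Since the labels of the centres alternate, Lemma 2 gives an error $\lesssim\delta h$. As $\delta$ is arbitrary, no $\mu>0$ works with probability tending to one. ⋆

## 4. A POOL WITH PRESCRIBED ERRORS

Theorem 2 leaves open whether the factor $1/a$ in (1) can be reduced for GEM. To show that it cannot, we construct problems on which groups of starting points err together in any prescribed way.

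**Theorem 3.** Let $S_1,\dots,S_q\subseteq\{1,\dots,m\}$ and $\eta\in(0,1)$. For every sufficiently large even $K$, there are a problem in $\mathbb R^2$ labelled by a half-plane and disjoint squares $O_1,\dots,O_m$ such that, for every $N\ge K^2$, the following hold with probability at least $1-\eta$.

(a) Each $O_i$ contains at least $(1-\eta)N/m$ training points.

(b) There are disjoint sets $E_0,E_1,\dots,E_q$ with
$$\mathbb P(E_0)\le\eta K/N,\qquad|\mathbb P(E_j)-K/N|\le\eta K/N\quad(j\ge1),$$
such that, outside $E_0$, every classifier started in $O_i$ errs exactly on $\bigcup_{j:\,i\in S_j}E_j$.

(c) A classifier started in $O_i$ has $1+2q+K\,|\{j:i\in S_j\}|$ support points. Every classifier in the pool has at most $2qK$ support points and error at most $4qK/N$.

*Proof.* We first construct a finite set of *sites* on which the runs behave as required, and then replace each site by a small square.

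*Step 1: the sites.* Put $\varepsilon=1/(1000m^2)$ and $\delta=4^{-K-1}\varepsilon$. For $j=1,\dots,q$, *level* $j$ consists of $100^j$ times the following points:

- the *switches* $w_i=(1+\varepsilon(i+\chi_i),\ \varepsilon i)$ for $1\le i\le m$, where $\chi_i=-1/4$ if $i\in S_j$ and $\chi_i=1/4$ otherwise;
- the *entry* $p_0=(2,1)$;
- the *chain* $p_l=p_0+\delta4^le_l$ for $1\le l\le K$, where $e_l=(1,-1)/\sqrt2$ for odd $l$ and $e_l=(0,1)$ for even $l$.

The other sites are the origin and the points $o_i=\Theta\,(\varepsilon(i-\frac12),-1)$, for $1\le i\le m$ and a large $\Theta$. For large $K$ there are at most $2qK$ sites.

Give $(u,v)$ the label 1 when $v<u/2-\tau$. For small $\tau>0$, the points $o_i$, the switches and the odd chain sites have label 1. All other sites have label 0, and no site lies on the boundary.

*Step 2: the run from $o_i$ on the sites.* The open disc centred at $o_i$ whose boundary passes through the origin is
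$$\{(u,v):\ u^2+v^2<2\Theta(\varepsilon(i-\tfrac12)u-v)\}.$$
For large $\Theta$ it contains all the points $o_l$ and, at each level, the switches $w_l$ with $l<i$. Every other site except the origin lies strictly outside it. This disc is therefore $B_1$, and $z_2$ is the origin.

We show by induction that the run passes through the levels in order. At level $j$, measure lengths in units of $100^j$. The induction hypothesis is that the current centre $z$ has label 0 and $|z|\le0.03$, that all sites with label 1 at lower levels are covered, and that only $B_1$ has covered sites at level $j$ or above.

Both coordinates of $w_l-z-(1,0)$ are at most $0.04$ in absolute value, and $w_{l+1}-w_l=\varepsilon(\xi,1)$ with $\xi\ge1/2$. Hence $(w_{l+1}-w_l)\cdot(w_l-z)>0$, and $|w_l-z|$ increases with $l$. The next centre is thus $w_i$. The ball leading to it has radius between $0.9$ and $1.1$. It covers all lower levels and no new site at level $j$ or above.

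Next, writing $\ell=\delta4^l\le\varepsilon/4$, we have
$$|p_l-w_i|^2-|p_0-w_i|^2=\ell\,\big(2e_l\cdot(p_0-w_i)+\ell\big).$$
This is positive for even $l$, so the ball centred at $w_i$ stops at $p_0$. It covers the remaining switches of the level. For odd $l$ the expression equals $\ell(\ell-\sqrt2\,\varepsilon\chi_i)$, which is positive if $i\in S_j$ and negative otherwise.

- If $i\notin S_j$, this ball covers all the odd chain sites. The run leaves the level from $p_0$.
- If $i\in S_j$, it covers no chain site, and the run goes from $p_0$ to $p_1$. For $l\ge1$ we have $|p_{l+1}-p_l|\le5\delta4^l$, while $|p_{l'}-p_l|\ge15\delta4^l$ for $l'\ge l+2$. The run therefore visits $p_1,\dots,p_K$ in order and leaves from $p_K$.

In both cases the induction hypothesis holds at the next level. After level $q$ there is no candidate left.

Apart from the next centre, no uncovered site ever lies on the boundary of a ball. We can therefore perturb the sites so that all their pairwise distances are distinct, without changing their labels or these $m$ runs.

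*Step 3: the density.* Replace each site by a square of side $\omega$ centred at it, oriented so that no side is orthogonal to a difference of two sites. Let $O_i$ be the square at $o_i$, and give it probability $(1-\eta/2)/m$. Divide the remaining probability equally among the other squares. The density is constant on each square.

With probability tending to one as $K\to\infty$, uniformly in $N\ge K^2$, statement (a) holds and every square contains data. Assume this is so, and take $\omega$ small. By induction on the stages, a run started in any square visits the squares in the same order as the corresponding run on the sites. A square that contains no support point is classified correctly. In a square containing a support point, the misclassified part is the part covered by the arriving ball, since the next ball covers the rest. In particular, the claims about support points in (c) hold.

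Consider a step from a centre $z$ in the square at site $p'$ to the square $\Sigma$ at site $p$. Let $x^\circ$ be the corner of $\Sigma$ that minimises $x\cdot(p-p')$, and put $F(x)=2(x-x^\circ)\cdot(p-p')$. By the choice of orientation, $F(x)$ is at least a positive constant times $|x-x^\circ|$ on $\Sigma$. Hence
$$|x-z|^2-|x^\circ-z|^2=(x-x^\circ)\cdot(x+x^\circ-2z)=F(x)\,(1+O(\omega)),$$
uniformly in $x$ and $z$, with a constant depending only on the sites and the orientation.

Let $F_0$ be the minimum of $F$ over the data in $\Sigma$, and call $\Sigma\cap\{F<F_0\}$ the *cap* of the pair $(p',p)$. Given $\lambda>1$, we can take $\omega$ so small that, for every $z$, the misclassified part of $\Sigma$ lies between
$$\Sigma\cap\{F<F_0/\lambda\}\quad\text{and}\quad\Sigma\cap\{F<\lambda F_0\}.\tag{6}$$
Since $\Sigma$ is convex, dilation about $x^\circ$ shows that the probabilities of these two sets are within a factor $\lambda^2$ of that of the cap.

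*Step 4: the probabilities.* Suppose that $k$ regions are swept in succession, each continuously until its first data point is met. The total probability swept is then distributed as the $k$th smallest of $N$ independent uniform variables on $[0,1]$ (Tukey [1947]). On the event that no square is empty, the total probability of $k$ prescribed caps in distinct squares coincides with such a variable. Thus, with probability tending to one as $K\to\infty$, uniformly in $N\ge K^2$:

- the $K$ caps along each chain have total probability within $\eta K/(2N)$ of $K/N$;
- along each of the at most $2qK$ runs on the sites, the caps have total probability at most $3qK/N$;
- the at most $m(1+2q)$ caps outside the chains that occur in the runs from $o_1,\dots,o_m$ have total probability at most $\eta K/(4N)$.

The first two statements follow from Chernoff's bound and the third from Markov's inequality.

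Let $E_j$ be the union of the smaller sets in (6) along chain $j$. Let $E_0$ consist of all other points misclassified by some run started in $O_1\cup\dots\cup O_m$. Choosing $\lambda$ close enough to 1, in terms of $q$ and $\eta$, gives (b) and the error bound in (c). □

In the next theorem, the *best-half vote* gives equal weights to the $\lceil N/2\rceil$ classifiers with the fewest support points, ties being broken at random. This is the selection rule of Carè et al. [2020], applied to the thresholds (2).

**Theorem 4.** Fix $a\in[1/2,1)$ and $\zeta\in(0,1)$.

(i) There is a planar problem labelled by a half-plane such that, for all large $N$, with probability at least $1-\zeta$, both the uniform vote and the best-half vote satisfy
$$\mathbb P\{\widehat y_*(x)\ne y(x),\ A_x\ge a\}\ge\frac{1-\zeta}{a}\,\mathbb E_C[\mathrm{PE}(\widehat y_c)].$$

(ii) For arbitrarily large $N$, there is such a problem, depending on $N$, for which the same holds with $\widehat\epsilon_c$ at $\beta=N^{-2}$ in place of $\mathrm{PE}(\widehat y_c)$.

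(iii) There is another such problem on which, for all large $N$, with probability at least $1-\zeta$, the uniform vote satisfies $\mathrm{PE}(\widehat y_*)\le\zeta\,\mathbb E_C[\mathrm{PE}(\widehat y_c)]$.

*Proof.* Choose integers $\ell\le m$ with $a<\ell/m<a/(1-\zeta)$. Apply Theorem 3 with $q=m$, with $S_j=\{j,\dots,j+\ell-1\}$ modulo $m$, and with $\eta$ small.

All classifiers started in $O_1\cup\dots\cup O_m$ have the same number of support points. The best half therefore includes a uniformly random subset of them, of size at least $(1/2-\eta)N$. For large $K$, except with a further probability $\eta$, both votes give each $O_i$ weight at least $(1-4\eta)/m$.

On each $E_j$ with $j\ge1$, the wrong label then has weight at least $(1-4\eta)\ell/m>a$. The left-hand side in (i) is thus at least $(1-\eta)mK/N$. On the other hand, (b) and (c) give
$$\mathbb E_C[\mathrm{PE}(\widehat y_c)]\le(\ell+18\eta m)K/N.$$
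For small $\eta$, the ratio of these two bounds exceeds $(1-\zeta)/a$. This proves (i).

For (ii), take $N=K^2$. By (2) and (c), $N\widehat\epsilon_c=\widehat k_c+O(\sqrt{K\ln K})$ uniformly in $c$. For large $K$, the last display therefore also bounds $\mathbb E_C[\widehat\epsilon_c]$.

For (iii), take $m=q=3$ and $S_j=\{j\}$. Outside $E_0$, the correct label has weight at least $2(1-\eta)/3>1/2$. Hence $\mathrm{PE}(\widehat y_*)\le\eta K/N$, while $\mathbb E_C[\mathrm{PE}(\widehat y_c)]\ge(1-\eta)^2K/N$. □

For $a=1/2$, part (ii) says that the true error can be within a factor $1-\zeta$ of the certificate (3), issued at confidence $1-1/N$. Part (iii) shows that the bounded gain of Theorem 2 has no distribution-free counterpart.

## 5. CONCLUSIONS AND FUTURE STUDIES

On regular problems, voting over the starting points of the ball-based GEM changes the error by at most a constant factor, and the bounds (1) and (3) already have the correct order. Over all problems with a density, their multiplicative factors are optimal for GEM, even in the plane with linear class boundaries. Substantially better certificates must therefore recognise favourable cases from the data.

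The constant $\mu$ obtained in Theorem 2 is very small, so the theorem does not exclude gains that matter in practice. It would be useful to determine the actual gain on a half-plane with uniform data. We also make no claim about the sharpness of the confidence term in Theorem 4 of Carè et al. [2020].

The traps work because all voters see the same points and use balls. Pools trained on different subsamples, and the more general regions of Campi [2010], are not covered by our argument.
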